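\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Sharp Function-Value Rates for Strongly Quasiconvex Minimization on Convex Sets and Boxes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine the best dimension-independent rates in function values for first-order minimization of a Clarke regular function that is strongly quasiconvex with modulus $\mu$ on a compact convex set $M$ and has subgradients bounded by $L$ there. All queries lie in $M$, and no quasiconvexity is assumed outside $M$. The subgradient analysis of Khachatryan and Lara gives the error $O(L^2/(\mu\sqrt k))$ after $k$ queries. We prove that no method, even a randomized one, improves this order on a suitable polytope in $\mathbb R^{16k+1}$. For boxes, the optimal rate is $\Theta(L^2\log k/(\mu k))$. We give a deterministic method that attains it on every box in every dimension and, for large $k$, a matching randomized lower bound on a cube of dimension at most $k^2$. Hence the strongly convex rate $O(L^2/(\mu k))$ is lost even under bound constraints.
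\end{abstract}

\section{Introduction}

Strongly quasiconvex functions, introduced by Polyak \cite{Polyak}, share several properties with strongly convex ones, such as uniqueness of the minimizer and quadratic growth; see the survey \cite{GLM}. Recently, Khachatryan and Lara \cite[Theorem 1]{KL} studied the projected subgradient method for a locally Lipschitz, regular function that is strongly quasiconvex on a compact convex set $M$. With suitably scaled steps, their argument gives $\|x^k-x^*\|^2=O(1/k)$, as in the strongly convex case. For function values it gives only $O(1/\sqrt k)$, whereas strong convexity allows $O(1/k)$ on every convex set \cite{LSB}. We ask whether this gap can be closed.

The classical estimates for quasiconvex function values, due to Nesterov \cite{Nesterov} and Kiwiel \cite{Kiwiel}, use a ball contained in a sublevel set. Such a ball may leave $M$. Accordingly, the value estimate in \cite[Theorem 2]{KL} assumes quasiconvexity on an enlarged domain, while \cite[Theorem 1]{KL} does not. The two assumptions differ: De Bernardi and Vesel\'y \cite[Theorem 5.3]{DV} showed that every convex body of dimension at least two carries a Lipschitz quasiconvex function with no Lipschitz quasiconvex extension to the whole space. That result gives no complexity estimate. As far as we know, the best available lower bound in the setting of \cite[Theorem 1]{KL} is the bound $\Omega(1/k)$ inherited from strongly convex functions \cite{NY}.

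\paragraph{Our contributions.}
We work under the hypotheses of \cite[Theorem 1]{KL}, with queries in $M$. In units of $L^2/\mu$, the optimal worst-case errors, taken over all dimensions, have the following orders.
\begin{center}
\begin{tabular}{lcc}
\hline
Feasible sets & Strongly convex (known) & Strongly quasiconvex\\
\hline
Compact convex sets & $1/k$ & $1/\sqrt k$ (Theorem \ref{th:poly})\\
Boxes & $1/k$ & $(\log k)/k$ (Theorems \ref{th:cube}, \ref{th:box})\\
\hline
\end{tabular}
\end{center}
The lower bounds hold for randomized methods, on sets whose dimension grows with $k$. The upper bound on boxes requires a new method, because projected subgradient iterates can have error of order $1/\sqrt k$ on a cube for every choice of step sizes (Example \ref{ex:psg}).

Several tools come from earlier work. Maxima of coordinate functions as hard instances go back to \cite{NY}, and the sign-guessing argument in Theorem \ref{th:poly} is that of Braun, Guzm\'an and Pokutta \cite{BGP}. Our method borrows multi-scale weights \cite{BDHN}, second-order corrections \cite{CMS,CLW}, logarithmic barriers \cite{WL} and restarts \cite{HK} from online learning.

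\medskip
Section \ref{sec:pre} fixes the oracle model. Section \ref{sec:poly} constructs the hard functions and treats general convex sets. Sections \ref{sec:cube} and \ref{sec:box} contain the lower and upper bounds for boxes.

\section{Preliminaries and Basic Definitions}\label{sec:pre}

We write $B_r(x)$ for the closed Euclidean ball, $\Pi_M$ for the projection onto $M$, and $\partial f$ for the Clarke subdifferential \cite{Clarke}. A box is a product of compact intervals. For a nonempty compact convex set $M\subset\mathbb R^n$ and $L,\mu>0$, let $\mathcal F(M,L,\mu)$ consist of the locally Lipschitz functions $f:\mathbb R^n\to\mathbb R$ such that:
\begin{itemize}
\item[$(a)$] at every $x\in M$, $f$ is Clarke regular and $\|v\|\le L$ for all $v\in\partial f(x)$;
\item[$(b)$] for all $x,y\in M$ and $\lambda\in[0,1]$,
\[
f(\lambda y+(1-\lambda)x)\le\max\{f(x),f(y)\}-\lambda(1-\lambda)\frac\mu2\|x-y\|^2 .
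\]
\end{itemize}
Such a function is $L$-Lipschitz on $M$ and has a unique minimizer $x^*$ there.

An \emph{oracle} returns $f(x)$ and a selected subgradient $v(x)\in\partial f(x)$. As in \cite{KL}, every selection is admissible. A \emph{$k$-step method} knows $M,L,\mu$ and chooses $x^1,\dots,x^k\in M$ adaptively, possibly at random. Its \emph{error} is $\min_{t\le k}f(x^t)-f(x^*)$. Thus a final output counts as a query, and computation between queries is free.

Replacing $f$ by $af(\cdot/b)$ and $M$ by $bM$ changes $(L,\mu)$ into $(aL/b,a\mu/b^2)$. It multiplies both the error and $L^2/\mu$ by $a$. Hence it suffices to prove each result for one pair $(L,\mu)$.

The next inequality is known; see \cite[Proposition 42]{GLM} and \cite[Lemma 1]{KL}.

\begin{lemma}\label{lem:first}
Let $f\in\mathcal F(M,L,\mu)$ and $x,y\in M$ with $f(y)\le f(x)$. Then $\langle v,x-y\rangle\ge\frac\mu2\|x-y\|^2$ for all $v\in\partial f(x)$. In particular, $\|x-x^*\|\le2L/\mu$.
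\end{lemma}

\begin{proof}
By regularity and $(b)$ with $\lambda\downarrow0$, we have $\langle v,y-x\rangle\le f'(x;y-x)\le-\frac\mu2\|x-y\|^2$.
\end{proof}

Consider the iteration $x^{t+1}=\Pi_M(x^t-\rho_tv(x^t))$. As in \cite{KL}, Lemma \ref{lem:first} gives
\[
\|x^{t+1}-x^*\|^2\le(1-\mu\rho_t)\|x^t-x^*\|^2+\rho_t^2L^2 .
\]
For $\rho_t=2/(\mu(t+1))$, induction yields
\begin{equation}\label{eq:psg}
\|x^k-x^*\|^2\le\frac{4L^2}{\mu^2k},\qquad f(x^k)-f(x^*)\le\frac{2L^2}{\mu\sqrt k}.
\end{equation}

\section{A Lower Bound on Polytopes}\label{sec:poly}

Both lower bounds use one construction. It places a well of depth one around a hidden point $u$. Strong quasiconvexity comes from a quadratic term whose center moves toward $u$ only at low function values. The data are:
\begin{itemize}
\item a number $\nu>0$ and a compact convex set $M\subset B_{1/\nu}(0)$;
\item a point $u=u^1+\dots+u^J\in M$, where the $u^j$ are mutually orthogonal, $\|u^j\|\le R_j$, $R_{j+1}=R_j/2$ and $R_J\ge1$;
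\item a convex $2$-Lipschitz function $h:\mathbb R^n\to[0,\infty)$ that vanishes on $M\cap B_1(u)$.
\end{itemize}
Fix a nonincreasing $C^1$ function $\chi$ with $\chi=1$ on $(-\infty,\frac14]$, $\chi=0$ on $[1,\infty)$ and $|\chi'|\le2$. Put
\[
s_j=64\nu R_j^2,\qquad c(s)=\sum_{j=1}^J\chi(s/s_j)u^j,\qquad E_x(s)=s-\nu\|x-c(s)\|^2 .
\]

\begin{lemma}\label{lem:hard}
For each $x\in\mathbb R^n$, the equation $E_x(s)=h(x)$ has a unique solution $s=F(x)$. The function
\[
f(x)=F(x)-\max\{0,1-\|x-u\|^2\}^2
\]
has the following properties.
\begin{itemize}
\item[$(i)$] $f\in\mathcal F(M,14,\nu)$, $f(u)=\min_Mf=-1$, and $f\ge0$ outside $B_1(u)$.
\item[$(ii)$] Every selection $w(x)\in\partial h(x)$ induces an oracle for $f$ such that, if $x\in M$ and $h(x)\ge s_j$, the answer depends on $h$ and $u$ only through $h(x)$, $w(x)$ and $u^1,\dots,u^{j-1}$.
\end{itemize}
\end{lemma}

\begin{proof}
If $c'(s)\ne0$, then $s_j/4<s<s_j$ for exactly one $j$, and $\|c'(s)\|\le2R_j/s_j$. If also $E_x(s)\ge0$, then $\|x-c(s)\|\le\sqrt{s_j/\nu}$, so $2\nu\|x-c(s)\|\|c'(s)\|\le\frac12$. Hence
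\begin{equation}\label{eq:slope}
E_x(s)\ge0\ \Longrightarrow\ \tfrac12\le E_x'(s)\le\tfrac32 .
\end{equation}
Since $E_x(0)\le0$ and $E_x(s)\to\infty$ as $s\to\infty$, the solution exists and is unique. Also $F\ge h$.

By the implicit function theorem, locally $F(x)=\Theta(h(x),x)$, where $\Theta$ is $C^1$ with positive derivative in its first argument. So $F$ is locally Lipschitz and regular, and
\begin{equation}\label{eq:sub}
\partial F(x)=\left\{\frac{w+2\nu(x-c(s))}{E_x'(s)}:\ w\in\partial h(x)\right\},\qquad s=F(x).
\end{equation}
Since $\|c(s)\|\le\|u\|\le1/\nu$, these vectors have norm at most $12$ for $x\in M$. The function $F-f$ is $C^1$ with gradient of norm at most $2$. Thus $(a)$ holds with $L=14$.

Let $z=\lambda y+(1-\lambda)x$ and $s=\max\{F(x),F(y)\}$. By \eqref{eq:slope}, the function $h+\nu\|\cdot-c(s)\|^2$ is at most $s$ at $x$ and at $y$. Its strong convexity gives $E_z(s)\ge h(z)+\nu\lambda(1-\lambda)\|x-y\|^2$. Using \eqref{eq:slope} again,
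\[
F(z)\le s-\tfrac23\nu\lambda(1-\lambda)\|x-y\|^2 .
\]
Hence $F$ is strongly quasiconvex with modulus $\nu$.

Note that $c(s)=u$ for $s\le\nu$. Therefore $F(x)\le\nu$ implies $x\in B_1(u)$. Conversely, for $x\in M\cap B_1(u)$ we have $h(x)=0$, and so $F(x)=\nu\|x-u\|^2$. It follows that $f=\Psi\circ F$ on $M$, where $\Psi(s)=s-\max\{0,1-s/\nu\}^2$. Since $\Psi'\ge1$, property $(b)$ passes from $F$ to $f$ on $M$. The rest of $(i)$ follows from $F\ge0=F(u)$.

For $(ii)$, use $w=w(x)$ in \eqref{eq:sub}. If $x\in M$ and $h(x)\ge s_j$, then $x\notin B_1(u)$, so $f=F$ near $x$. Moreover $F(x)\ge s_j$, and on $[s_j,\infty)$ neither $c$ nor $c'$ involves $u^j,\dots,u^J$.
\end{proof}

We first apply the lemma with $J=1$. It shows that the value estimate in \eqref{eq:psg} has the optimal order.

\begin{theorem}\label{th:poly}
There is an absolute constant $c_1>0$ with the following property. For all $k\ge1$ and $L,\mu>0$, there is a polytope $M\subset\mathbb R^{16k+1}$ such that every $k$-step method, for some $f\in\mathcal F(M,L,\mu)$ and some oracle, has error at least
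\[
c_1\frac{L^2}{\mu\sqrt k}
\]
with probability at least $3/4$.
\end{theorem}

\begin{proof}
Let $m=8k$. By comparison of volumes, a maximal $\frac12$-separated subset of the unit ball of $\mathbb R^m$ has at least $2^m$ points. Lifting them to a hemisphere, we obtain unit vectors $p_\sigma\in\mathbb R^{m+1}$, $\sigma\in\{\pm1\}^m$, with $\langle p_\sigma,p_\tau\rangle\le\frac78$ for $\sigma\ne\tau$. Write $x=(x',x'')\in\mathbb R^{m+1}\times\mathbb R^m$ and define
\[
z_\sigma=32\Big(p_\sigma,\frac{\sigma}{\sqrt m}\Big),\qquad M=\operatorname{conv}\{z_\sigma\},\qquad
h_\sigma(x)=\max\Big\{0,\ \max_{i\le m}\Big(\frac{16}{\sqrt m}-\sigma_ix_i''\Big)\Big\}.
\]
Suppose that a convex combination $x=\sum_\tau\lambda_\tau z_\tau$ lies in $B_1(z_\sigma)$. Then
\[
1\ge\langle p_\sigma,32p_\sigma-x'\rangle\ge4(1-\lambda_\sigma),
\]
so $\lambda_\sigma\ge\frac34$. Hence $\sigma_ix''_i\ge32(2\lambda_\sigma-1)/\sqrt m\ge16/\sqrt m$ for all $i$, and $h_\sigma(x)=0$. Lemma \ref{lem:hard} therefore applies with $u=z_\sigma$, $R_1=46$ and $\nu=1/(4\cdot46^2\sqrt m)$, for which $s_1=16/\sqrt m$. Let $w(x)$ be the gradient of the first maximal piece of $h_\sigma$.

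Draw $\sigma$ uniformly and fix the random choices of the method. For each query $x$, inspect the indices in decreasing order of $|x_i''|$, with ties in increasing order of $i$. Uncover $\sigma_i$, and stop at the first $i$ with $\sigma_ix_i''\le0$. If the inspection stops, this index gives the first maximal piece and $h_\sigma(x)\ge s_1$. Then $f(x)\ge0$, and by Lemma \ref{lem:hard}$(ii)$ the answer depends only on uncovered signs. If it does not stop, we end the experiment; all $m$ signs have then been uncovered.

During the experiment, the signs not yet uncovered remain independent and uniform. Each newly uncovered sign thus stops the inspection with probability at least $\frac12$. So at most $2k$ signs are uncovered in expectation, and all $m$ are uncovered with probability at most $\frac14$. By averaging, for some $\sigma$ the error is at least $1$ with probability at least $\frac34$. Since $14^2/\nu$ is an absolute constant times $\sqrt k$, the theorem follows.
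\end{proof}

\section{A Lower Bound on Cubes}\label{sec:cube}

On a cube, we combine about $\log k$ independent search problems at different scales. Each problem offers many options, and the method must find many hidden coordinates before it can test an option. Wrong options contribute nothing to $\|u\|$, because their coordinates lie on faces of the cube.

\begin{theorem}\label{th:cube}
There are absolute constants $c_2,k_0>0$ with the following property. For all $k\ge k_0$ and $L,\mu>0$, there is a cube $M$ of dimension at most $k^2$ such that every $k$-step method, for some $f\in\mathcal F(M,L,\mu)$ and some oracle, has error at least
\[
c_2\frac{L^2\log k}{\mu k}
\]
with probability at least $3/4$.
\end{theorem}

\begin{proof}
\emph{The instance.} Let $N$ be the least power of $4$ such that $JN\ge800k$, where $J=\lfloor\frac1{10}\log_4N\rfloor$. Then $N=\Theta(k/\log k)$. We take $k$ large throughout; in particular $k\le N^2$. For $j=1,\dots,J$, put
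\[
q_j=4^j,\qquad m_j=\frac N{q_j},\qquad R_j=3\sqrt{m_j},\qquad \nu=\frac1{4608N},\qquad\text{so that}\quad s_j=\frac1{8q_j}.
\]
Scale $j$ has $q_j$ \emph{options}. Each option $a$ owns one coordinate, denoted by $b_a$, and $m_j$ blocks of $\sqrt N$ further coordinates. All these coordinates are distinct, and $x_{[j]}$ denotes the part of $x$ at scale $j$. The dimension is $n=\sum_j(q_j+N^{3/2})\le N^{8/5}\le k^2$. Since $q_J\le N^{1/10}$, the cube $M=[0,4q_J]^n$ lies in $B_{1/\nu}(0)$.

Independently and uniformly, \emph{mark} one coordinate in every block and choose one option $a_j$ at every scale. Let $u^j$ equal $4q_j$ at the coordinate $b_{a_j}$, equal $2$ at the marks of $a_j$, and vanish elsewhere. Then $\|u^j\|^2=16q_j^2+4m_j\le R_j^2$. For an option $a$ at scale $j$, put $p_a(x)=(b_a-1)/(4q_j)$. Let $h$ be the maximum of $0$ and of the following pieces, where $j$ ranges over all scales and $a$ over the options at scale $j$:
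\[
\|x_{[j]}\|-R_j-1,\qquad \tfrac12-\sum_ap_a,\qquad p_a-x_i\ \ (i\text{ a mark of }a),\qquad \tfrac12p_a\ \ (a\ne a_j).
\]
We call the pieces of the third kind \emph{marked}. On $M\cap B_1(u)$ we have
\[
1-\frac1{2q_j}\le p_{a_j}\le1,\qquad -\frac1{4q_j}\le p_a\le0\quad(a\ne a_j).
\]
On this set, all coordinates are nonnegative and the marks of $a_j$ are at least $1$. So every piece is nonpositive there, and Lemma \ref{lem:hard} applies. Order all potential pieces in advance, and let $w(x)$ be the gradient of the first maximal piece of $h$.

\emph{One scale.} Fix $j$, the data of all other scales, and the random choices of the method. Write $q=q_j$ and $m=m_j$. Say that $x$ \emph{covers} an option $a$ at this scale if $\|x_{[j]}\|\le2R_j$ and $x_i\ge s_j$ for every mark $i$ of $a$. Call a query \emph{early} if at most $N/400$ previous answers used a marked piece of scale $j$. Let $A_j$ be the event that an early query covers $a_j$. We claim that
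\begin{equation}\label{eq:Aj}
\mathbb P(A_j)\le\tfrac18 .
\end{equation}

The function $h^0=\max\{h,\frac12p_{a_j}\}$ does not depend on $a_j$. With $\bar p=\max_ap_a$, it satisfies
\[
h^0\ge\max\{\tfrac12-q\bar p,\ \tfrac12\bar p\}\ge s_j .
\]
Define an auxiliary run by computing the answers as in Lemma \ref{lem:hard}$(ii)$ from $u^1,\dots,u^{j-1}$ and the first maximal piece of $h^0$. This run is independent of $a_j$.

Suppose that the added piece is maximal in $h^0$ at $x$. Comparison with the marked pieces gives $x_i\ge\frac12p_{a_j}\ge s_j$ for all marks $i$ of $a_j$. Comparison with the norm piece gives $\|x_{[j]}\|-R_j-1\le\frac18\|x_{[j]}\|$. Thus $x$ covers $a_j$. Consequently, at a point that does not cover $a_j$, we have $h=h^0\ge s_j$ and the two answers agree. The two runs therefore have the same queries up to and including the first one that covers $a_j$. It suffices to prove \eqref{eq:Aj} for the auxiliary run.

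In that run, list the time and the mark of each of the first $\lfloor N/400\rfloor$ answers that use a marked piece of scale $j$, or of all such answers if there are fewer. Answer all other queries using only the remaining pieces, which are fixed. In this way the list determines a sequence of $k$ points that contains all early queries. There are at most $(kn+1)^{N/400}\le N^{N/100}$ possible lists.

A fixed point with $\|x_{[j]}\|\le2R_j$ has at most $4R_j^2/s_j^2=2304mq^2$ coordinates at scale $j$ that are at least $s_j$. By the arithmetic--geometric mean inequality over the $m$ blocks, a fixed sequence of $k$ points covers a given option with probability at most
\[
k\Big(\frac{2304q^2}{\sqrt N}\Big)^m\le N^{-m/5}.
\]
For a fixed sequence, these events are independent across options. Hence the early queries cover at least $q/16$ options with probability at most $N^{N/100}\,2^q\,N^{-N/80}\le\frac1{16}$. Since $a_j$ is uniform and independent of the marks and of the auxiliary run, \eqref{eq:Aj} follows.

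\emph{All scales.} A query with $f(x)<0$ lies in $B_1(u)$ and covers every $a_j$. Each answer uses one piece and $k\le JN/800$, so such a query is early for at least $J/2$ scales. By \eqref{eq:Aj} and Markov's inequality, this has probability at most $\frac14$. By averaging, some instance gives error at least $1$ with probability at least $\frac34$. Since $14^2/\nu=\Theta(k/\log k)$, the theorem follows.
\end{proof}

\section{An Optimal Method on Boxes}\label{sec:box}

If $f(x^t)>f(x^*)+\varepsilon$, Lemma \ref{lem:first} applies to every $y\in M\cap B_{\varepsilon/L}(x^*)$. We exploit this by comparing each query with its own point $y^t$. On a box, $y^t$ can be chosen coordinate by coordinate.

\subsection{Algorithmic Scheme}

Fix $0<\delta\le1/200$. Define a nondecreasing function $\theta:\mathbb R\to(0,1)$ by
\[
\theta(\zeta)=\begin{cases}\delta e^{\zeta+1},&\zeta\le-1,\\ \min\{\frac12,\delta/|\zeta|\},&-1\le\zeta<0,\end{cases}
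\qquad\theta(\zeta)+\theta(-\zeta)=1 .
\]
Put $\kappa=\max\{1,\theta/\delta\}$ and $\varphi(\zeta)=\int_{-\infty}^\zeta\theta$. Then $\theta'\le\theta\kappa$ almost everywhere, and
\[
\varphi(-1)=\delta,\qquad\varphi(0)\le1,\qquad\varphi(\zeta)-\varphi(-\zeta)=\zeta,\qquad\varphi(\zeta)\ge\max\{0,\zeta\}.
\]

\paragraph{The scalar rule.}
The rule is given $\delta$, a compact interval $I$ and a center $\alpha\in I$. In each round it plays a point $x\in I$, receives a number $g$, and declares a radius $d$. If $I$ is a point, take $d=|g|$. Otherwise, after a translation and possibly a reflection, assume that $I=[0,\beta]$ and $\alpha\le\beta/2$. There are three consecutive phases.

\medskip\noindent
\emph{Phase I} (omitted if $\alpha=0$). Let $A=10^6$ and start at $x=\alpha$. Declare $d=|g|$ and move to $\Pi_I(x+g/(2A))$. The phase ends with the first round in which the accumulated sum $\sum g^2$ reaches $A^2\alpha^2$.

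\medskip\noindent
\emph{Phase II.} Let $V=\beta/6$. There is one register for each size $r\in\{V,V/2,V/4,\dots\}$. Initially all registers are closed and $\xi=W=0$. An open register holds a number $\zeta_r$, and we write $\theta_r=\theta(\zeta_r)$, $\kappa_r=\kappa(\zeta_r)$. With sums and suprema over open registers, set
\[
x=\sum_rr\theta_r,\qquad\Phi=\sum_rr^2\varphi(\zeta_r),\qquad d_r=\min\{r,4\kappa_r|g|\},\qquad d=\max\{|g|,\sup_rd_r\}.
\]
Note that $0\le x\le2V$. If $|g|\ge V$, leave the state unchanged. Otherwise:
\begin{enumerate}
\item For each open $r$, put $z_r=4\kappa_rg/r$. If $|z_r|<1$, add $(1-z_r)g/r$ to $\zeta_r$.
\item Add $g$ to $\xi$. If $g<0$, add $|g|d$ to $W$.
\item Open every closed register $r\le\xi$ with $\zeta_r=-1$. Then, for each newly opened $r$, subtract $1$ from $\zeta_{r/8}$.
\item If now $\Phi+W\ge2\beta^2$, end the phase.
\end{enumerate}

\noindent
\emph{Phase III.} Keep a single number $\zeta$, initially $0$, and play $x=\beta\theta(\zeta)$. Put $z=\min\{1,4\kappa(\pm\zeta)|g|/\beta\}$, where $\pm$ is the sign of $g$. Declare $d=\max\{|g|,\beta z\}$ and add $(1-z)g/\beta$ to $\zeta$.

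\medskip
In every state, $d$ is a continuous function of $g$ with $d(0)=0$ and $d(g)\ge|g|$.

\paragraph{Algorithm 1.}
Let $M$ be a box, $L=\mu=1$, $0<\varepsilon\le1$ and $C=3\cdot10^6$.
\begin{enumerate}
\item Let $\bar x$ be the iterate of index $\lceil4/\varepsilon\rceil$ in \eqref{eq:psg}, and put $R=\sqrt\varepsilon$.
\item While $R\ge4\varepsilon$, perform the following stage.
\begin{itemize}
\item Start one scalar rule for each coordinate $i$, with center $\bar x_i$ and $\delta=R^2/(200C\varepsilon)$.
\item For $t=1,\dots,T:=\lceil115200\,C^2/\varepsilon\rceil$, query the point $x^t$ played by the rules and obtain $v^t$. If $v^t=0$, stop. Otherwise pass $g^t=-\lambda_tv^t$ to the rules, where $\lambda_t>0$ is the least number for which the vector $d^t$ of radii satisfies $\|d^t\|=\varepsilon/6$.
\item Replace $\bar x$ by $\sum_t\lambda_tx^t/\sum_t\lambda_t$, and $R$ by $R/2$.
\end{itemize}
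\item Query $\bar x$.
\end{enumerate}
The number $\lambda_t$ exists by continuity of the radii.

\subsection{Convergence Result}

We first estimate a single update. The factor $1-z$ produces a negative term that will pay for the declared radius.

\begin{lemma}\label{lem:step}
Let $\theta=\theta(\zeta)$ and $\kappa=\kappa(\zeta)$.
\begin{itemize}
\item[$(i)$] If $z=4\kappa\gamma$ and $|z|\le1$, then $\varphi(\zeta+(1-z)\gamma)\le\varphi(\zeta)+\theta\gamma-\frac12\theta\gamma z$.
\item[$(ii)$] If $0\le d\le4\kappa|g|$, then $\frac12\theta|g|d\ge\delta(d^2/8-2g^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
$(i)$ Let $\gamma\ge0$. As long as $\varphi'\le2\theta$, we have $\varphi''\le4\theta\kappa$. This bound therefore holds on $[\zeta,\zeta+1/(4\kappa)]$, which contains the step. If $\gamma<0$, the step has length at most $2|\gamma|$, and $\varphi''\le\theta\kappa$ along it. In both cases the Taylor remainder is at most $2\theta\kappa\gamma^2=\frac12\theta\gamma z$.

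$(ii)$ This is clear if $d\le4|g|$. Otherwise $\kappa>1$, so $\theta|g|=\delta\kappa|g|\ge\delta d/4$.
\end{proof}

The next lemma is the key estimate. Its essential feature is that the coefficient of $(u-\alpha)^2$ does not depend on $\delta$.

\begin{lemma}\label{lem:scalar}
For all inputs $g_1,\dots,g_T$ of the scalar rule and every $u\in I$, there are $y_t\in I$ with $|y_t-u|\le6d_t$ and
\begin{equation}\label{eq:scalar}
\sum_{t=1}^Tg_t(y_t-x_t)\le C(u-\alpha)^2+\sum_{t=1}^T\omega_t,\qquad\omega_t:=\delta\Big(Cg_t^2-\frac{d_t^2}{16}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Note that $\omega_t\ge0$ when $d_t=|g_t|$. This settles the case where $I$ is a point. We treat the phases in reverse order. Sums run over the rounds, up to $T$, of the phase under discussion, and we usually omit the index $t$.

\medskip\noindent\emph{Phase III.}
The quantity $D=\beta^2\varphi(\zeta)-\beta u\zeta$ is nonnegative and initially at most $\beta^2$. For $g\ge0$, take $y=(1-z)u$. By Lemma \ref{lem:step}, the change in $D$ satisfies
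\[
g(y-x)+\Delta D\le-\tfrac12\theta(\zeta)g\beta z\le\omega ;
\]
for $z=1$, the first inequality holds because $y=\Delta D=0$. The reflection
\[
(\zeta,u,x,y,g)\mapsto(-\zeta,\beta-u,\beta-x,\beta-y,-g)
\]
preserves $D$ and the rule, so it covers $g<0$. Thus $|y-u|\le d$ and
\begin{equation}\label{eq:III}
\sum g(y-x)\le\beta^2+\sum\omega .
\end{equation}

\noindent\emph{Phase II: the potential.}
In a round with $|g|\ge V$, let $y$ be the endpoint of $I$ that minimizes $gy$. Then $|y-u|\le6d$ and $g(y-x)\le0\le\omega$. We discard these rounds, so that $d\le V$ from now on. Step 1 satisfies
\begin{equation}\label{eq:drift}
r\,\Delta\zeta_r\ge g-|g|d/r .
\end{equation}
If $z_r>-1$, it increases $r^2\varphi(\zeta_r)$ by at most $gr\theta_r-\frac12\theta_r|g|d_r$. This is Lemma \ref{lem:step}$(i)$ for $|z_r|<1$, and is immediate for $z_r\ge1$. If $z_r\le-1$, the same bound holds after adding $2r|g|$. Such registers occur only when $g<0$ and satisfy $r\le d$, so their sizes sum to at most $2d$. By Lemma \ref{lem:step}$(ii)$, the total increase of $\Phi$ due to Step 1 is at most
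\[
\sum gx+4W-\delta\sum\big(d^2/8-2g^2\big).
\]

Put $S=\sum|g|d$. We claim that the total increase due to Step 3 is at most $86\delta S$. Suppose that some register is opened, and let $8r$ be the largest one. All openings together add $\frac43\delta(8r)^2\le86\delta r^2$, and the subtractions only decrease $\Phi$. This proves the claim if $r^2\le S$. If $r^2>S$, then every $|g|<r$. Hence $\xi<2r$ when $r$ opens, whereas $\xi\ge8r$ when $8r$ opens. By \eqref{eq:drift}, we have $\zeta_r\ge-1+6-1=4$ just before the only subtraction from $\zeta_r$. That subtraction lowers $\Phi$ by at least $r^2/2\ge86\delta r^2$, which proves the claim.

Since $86|g|d\le d^2/16+172^2g^2$, the final values of $\Phi$ and $W$ satisfy
\begin{equation}\label{eq:pot}
-\sum gx\le-\Phi+4W+\sum\omega .
\end{equation}

\noindent\emph{Phase II: the case $u\le V/2$.}
If $u=0$, put $y'=0$ in all rounds. Otherwise choose the register $r$ with $2u\le r<4u$. Put $y'=u$ before the round in which $r$ opens, and $y'=\max\{0,u-g\}$ in that round. Afterwards, put $y'=(1-z_r)u$ if $|z_r|<1$, and $y'=0$ otherwise. Then $0\le y'\le2u$ and $|y'-u|\le d$. The three periods, when present, contribute at most $ur$, $u^2$ and $ur(\zeta_r+2)$ to $\sum gy'$, where $\zeta_r$ is the final value. As $ur\zeta_r\le\frac12r^2\varphi(\zeta_r)$, we get
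\[
\sum gy'\le13u^2+\Phi/2 .
\]
Take $y=y'$ if $g\ge0$, and $y=y'+5d$ if $g<0$. Then $y\in[0,6V]=I$ and $|y-u|\le6d$. By \eqref{eq:pot},
\[
\sum g(y-x)\le13u^2-\Phi/2-W+\sum\omega .
\]
If Phase III is reached, then $\Phi/2+W\ge\beta^2$, which cancels the first term in \eqref{eq:III}.

\medskip\noindent\emph{Phase II: the case $u>V/2$.}
Take $y=(1-d_V/V)u$ if $g>0$ and the register $V$ is open at the start of the round. Take $y=u$ otherwise. Then $y\in I$ and $|y-u|\le6d$. Before the last round, $\Phi+W<72V^2$. So at the end $W\le73V^2$ and, if $V$ is open, $\zeta_V\le73$. The rounds up to and including the opening of $V$ contribute at most $2uV$ to $\sum gy$. By \eqref{eq:drift}, the later ones contribute at most $u(V(\zeta_V+1)+W/V)$. Thus $\sum gy\le149uV\le894V^2$, and \eqref{eq:pot} gives
\[
\sum g(y-x)\le1186V^2+\sum\omega .
\]
Here $V<2u$ and $\beta^2=36V^2$. Combining either case with \eqref{eq:III}, we obtain
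\begin{equation}\label{eq:23}
\sum_{\text{Phases II, III}}\big(g(y-x)-\omega\big)\le5000u^2 .
\end{equation}
This proves the lemma for $\alpha=0$.

\medskip\noindent\emph{Phase I.}
Let $\alpha>0$ and take $y=\Pi_I(u-g)$, so that $g(y-u)=-|g||y-u|$. Let $\tau$ be the round that ends the phase. If there is none, put $\tau=T+1$ and $g_\tau=0$. Write
\[
Q=\sum_{t<\tau}g_t^2<A^2\alpha^2,\qquad e=u-x_\tau,\qquad\ell=g_\tau(y_\tau-x_\tau).
\]
We have $\ell\le e^2$, since either $\ell=g_\tau e-g_\tau^2$ or $y_\tau$ minimizes $g_\tau y$ over $I$. Nonexpansiveness of $\Pi_I$ gives
\[
\sum_{t<\tau}g_t(u-x_t)\le A(u-\alpha)^2-Ae^2+\frac Q{4A}.
\]
If $|u-\alpha|\ge\alpha/2$, Phase I thus contributes at most $2A(u-\alpha)^2$ to the left side of \eqref{eq:scalar}. Also $5000u^2\le45000(u-\alpha)^2$, so \eqref{eq:scalar} follows from \eqref{eq:23}.

If $|u-\alpha|<\alpha/2$, then $|y_t-u|\ge\min\{|g_t|,\alpha/2\}$, which is at least $|g_t|/(2A)$ for $t<\tau$. Hence Phase I contributes at most $A(u-\alpha)^2-\Gamma$, where
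\[
\Gamma=\frac Q{4A}+Ae^2-\ell\ge0 .
\]
It remains to check that $\Gamma\ge5000u^2$ if the phase ends. If $Q\ge A^2\alpha^2/2$ or $|e|\ge\alpha/4$, then $\Gamma\ge(A-1)\alpha^2/16$. Otherwise $|g_\tau|\ge A\alpha/2$ and $\ell\le|g_\tau|(\alpha/4-\alpha/2)\le-A\alpha^2/8$, which gives the same bound. Since $u<3\alpha/2$, this bound exceeds $5000u^2$.
\end{proof}

\begin{theorem}\label{th:box}
There is an absolute constant $c_3$ with the following property. For every box $M\subset\mathbb R^n$, all $L,\mu>0$ and all $k\ge2$, a deterministic $k$-step method has error at most
\[
c_3\frac{L^2\log k}{\mu k}
\]
for every $f\in\mathcal F(M,L,\mu)$ and every oracle.
\end{theorem}

\begin{proof}
Let $L=\mu=1$. We show that Algorithm 1 has error at most $4\varepsilon$. We may assume that $f(x^t)>f(x^*)+\varepsilon$ at all queries of Step 2. Then $v^t\ne0$ by Lemma \ref{lem:first}. By \eqref{eq:psg}, the inequality $\|\bar x-x^*\|\le R$ holds initially. Suppose that it holds at the start of a stage.

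Apply Lemma \ref{lem:scalar} to each coordinate with $u=x_i^*$. We obtain points $y^t\in M$ with $\|y^t-x^*\|\le6\|d^t\|=\varepsilon$, and hence $f(y^t)<f(x^t)$. By Lemma \ref{lem:first} and \eqref{eq:scalar},
\[
\sum_t\frac{\lambda_t}2\|y^t-x^t\|^2\le\sum_t\langle g^t,y^t-x^t\rangle\le CR^2-\frac{\delta T\varepsilon^2}{576}+C\delta\sum_t\|g^t\|^2 .
\]
By the choice of $T$, the first two terms on the right have a nonpositive sum. Moreover, $\|g^t\|\le\varepsilon/6$ and $\|g^t\|\le\lambda_t$. So the $\lambda_t$-weighted mean of $\|y^t-x^t\|^2$ is at most $C\delta\varepsilon/3=R^2/600$. The new center therefore satisfies $\|\bar x-x^*\|\le\varepsilon+R/4\le R/2$, and the inequality persists.

At the end, $f(\bar x)-f(x^*)\le R<4\varepsilon$. There are $O(\log(2/\varepsilon))$ stages, each with $O(1/\varepsilon)$ queries. Take $\varepsilon$ to be a sufficiently large absolute constant times $(\log k)/k$. If this number exceeds $1$, a single query suffices, since every point has error at most $2$ by Lemma \ref{lem:first}.
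\end{proof}

\begin{remark}
Theorem \ref{th:box} concerns the number of oracle calls. Its constants are large and the scalar rule has countably many registers, so we make no claim about practical efficiency.
\end{remark}

Finally, we show that no choice of step sizes gives this rate for the projected subgradient iterates.

\begin{example}\label{ex:psg}
Let $M=[0,2]^k$, $\nu=1/(4\sqrt k)$ and
\[
f(x)=\max\{0,-x_1,\dots,-x_k\}+\nu\|x\|^2-\max\{0,1-\|x\|^2\}^2 .
\]
By Lemma \ref{lem:hard} with $u=0$, we have $f\in\mathcal F(M,L,\mu)$ for $L=14$ and $\mu=\nu$. If $\|x\|>1$ and $i$ is the first index with $x_i=0$, let the oracle return $2\nu x-e_i$. Start at $x^1=2e_1$ and use arbitrary steps $\rho_t\ge0$. As long as $t<k$ and the iterates stay outside $B_1(0)$, the point $x^t$ has at most $t$ nonzero coordinates and
\[
x^{t+1}=\max\{0,1-2\nu\rho_t\}\,x^t+\min\{\rho_t,2\}\,e_i .
\]
If $\rho_t\ge2$, then $\|x^{t+1}\|\ge2$. Otherwise the Cauchy--Schwarz inequality gives $\|x^{t+1}\|^{-2}\le\|x^t\|^{-2}+4\nu^2$. By induction, $\|x^t\|^{-2}\le\frac14+\frac{t-1}{4k}<1$ for all $t\le k$. Hence
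\[
\min_{t\le k}f(x^t)-f(x^*)\ge1=\frac{L^2}{784\,\mu\sqrt k}.
\]
\end{example}

\end{document}
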